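\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Folded ROBE Arrays as Subspace Embeddings: Gaussian Accuracy from One Contiguous Read and the Optimal Number of Memory Fetches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Offset Block Embedding array (ROBE) compresses an embedding table by reading each embedding from a window at a random offset of one shared array. Its authors showed that this cache-friendly layout does not increase the variance of an inner product. We determine the price of locality for a much stronger guarantee, the preservation of an arbitrary $d$-dimensional subspace of the parameters. First, one contiguous read is enough. If a window of $b$ times the embedding length is multiplied by random signs and folded, an array of size $m$ has all singular values on the subspace within $1\pm\big(\sqrt{d/m}+O(\sqrt{\log m/b})\big)$. The leading term is that of a dense Gaussian matrix. Second, we find the optimal number of memory fetches among all linear oblivious schemes. For $D$-dimensional embeddings, cache lines of $B$ numbers, distortion $\eps$ and the optimal memory $O(d/\eps^2)$, it is
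\[
\Theta\bigg(1+\frac1\eps\bigg[\sqrt{\frac{D\log d}{B}}+\frac{\log d}{B}+\frac{D\log d}{B\log(1/\eps)}\bigg]\bigg),
\]
provided that $\max(B,D)\ge\log(1/\eps)$ and $d$ exceeds a fixed polynomial in $D$ and $1/\eps$. Windows at random offsets attain this bound.
\end{abstract}

\section{Introduction}

Embedding tables hold most of the parameters of a recommendation model. Parameter sharing replaces a table $\theta\in\R^{nD}$, with $n$ tokens of dimension $D$, by $\theta=\Pi^\top\M$. Here $\M\in\R^m$ is a small learned array and $\Pi$ is a fixed random matrix. Desai, Chou and Shrivastava \cite{robe} let $\Pi$ copy whole blocks from random offsets. They reported $1000\times$ compression with faster inference, and proved that blocking lowers the variance of feature hashing. Their work raises a general question: how much accuracy can a hashing scheme deliver for a given number of memory fetches?

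\textbf{Variance does not control training.}
Suppose the loss depends on the table through $U^\top\theta$, where $U$ has $d$ orthonormal columns that are unknown when $\Pi$ is drawn. For example, $U$ may span the coordinates of the tokens that occur in the data. What the compressed model can represent, and how fast it trains, depend on the extreme singular values of $\Pi U$. We call $\Pi$ an \emph{$(\eps,d)$ oblivious subspace embedding} (OSE) \cite{sarlos} if for every such $U$, with probability at least $9/10$,
\[
\|U^\top\Pi^\top\Pi U-I\|\le\eps .
\]

\textbf{The best known sparse embeddings scatter their reads.}
The optimal size of an OSE is $m=\Theta(d/\eps^2)$ \cite{nnlower}. Heidary \cite{heidary} recently proved that this size is attainable with $O(\log d/\eps)$ nonzeros per column. The nonzeros sit at independent positions, so one lookup costs about $D\log d/\eps$ cache misses. Block-local sketches avoid the misses, but their guarantees depend on the coherence of $U$ \cite{localized,flash}. A subspace spanned by a few tokens is as coherent as possible.

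\medskip\noindent\textbf{What does locality cost?}

\textbf{(1) One contiguous read gives Gaussian accuracy.}
A single ROBE window of length $O(D\log d/\eps^2)$, folded to length $D$, is an OSE of optimal size. The singular values obey the Gaussian bounds with the same leading constant, even when $m$ is close to $d$ (Theorems~\ref{thm:edge} and~\ref{thm:upper}).

\textbf{(2) Hashing blocks is as good as the SparseStack bound.}
A sum of $O(\log d/\eps)$ ordinary signed ROBE lookups is an OSE of optimal size, for every block size that fits in the arrays (Theorem~\ref{thm:upper}). Block size one is the bound of \cite{heidary}.

\textbf{(3) Long cache lines help only by a square root.}
Every linear scheme of optimal size needs $\Omega(\eps^{-1}\sqrt{D\log d/B})$ fetches. Together with two further lower bounds, this determines the optimal number of fetches up to a constant factor (Theorems~\ref{thm:lower} and~\ref{thm:main}).

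\textbf{Our approach:}
Shared offsets make collisions positively correlated, and the usual analyses of sparse sketches do not allow this. We freeze the offsets and prove an inequality for an arbitrary sparsity pattern. The offsets then enter through three simple sums of independent terms. For the lower bound we find small sets of tokens whose interference cannot be cancelled elsewhere in the array, and show that a random subspace contains one of them.

\textbf{Caveat:}
The upper bounds assume independent offsets and independent random readouts. They do not cover the unsigned, universally hashed implementation used in the experiments of \cite{robe}. Our lookups read more numbers than an uncompressed table does, and Theorem~\ref{thm:lower} shows that this is unavoidable for an OSE of optimal size. If both $B$ and $D$ are below $\log(1/\eps)$, our bounds may differ by a factor $O(\log(1/\eps))$. We report no experiments.

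\section{Related Work}

\subsection{Parameter sharing}

\textbf{(1) Hashing elements:}
Feature hashing \cite{featurehash} and HashedNet \cite{hashednet} send each coordinate to one random cell. Such a map is an OSE when $m$ is of order $d^2/\eps^2$ \cite{osnap}. Hash embeddings \cite{hashemb} add several hashed lookups.

\textbf{(2) Hashing blocks:}
The analysis in \cite{robe} concerns the first two moments of inner products. Desai and Shrivastava \cite{tradeoffs} derive approximation guarantees from Johnson--Lindenstrauss matrices and treat ROBE as a practical relaxation of them.

\textbf{(3) Band matrices:}
Dietzfelbinger and Walzer \cite{ribbon} proved that matrices over $\mathbb F_2$ with one short random block per key have full rank. For $D=1$, our one-window matrix is a real analogue. We need its conditioning on an arbitrary subspace.

\subsection{Subspace embeddings}

\textbf{(1) Upper bounds:}
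The SparseStack of Kane and Nelson \cite{kn} stacks $s$ independent feature hashing maps. Nelson and Nguyen \cite{osnap} conjectured that $m=O(d/\eps^2)$ and $s=O(\log d/\eps)$ suffice for an OSE. After progress including \cite{cohen,cdd}, this was proved in \cite{heidary}. Chenakkod, Derezi\'nski, Dong and Rudelson \cite{cddr} reached $m=(1+\vartheta)d$, for fixed $\vartheta>0$, with $O(\log^4d)$ scattered nonzeros per column. Theorem~\ref{thm:edge} does so with $O(\log d/\vartheta^2)$ nonzeros in one window. One-sided guarantees are a different problem; see \cite{hrt,beretta}.

\textbf{(2) Lower bounds:}
The bounds of \cite{nnlower,liliu} count nonzeros in a column. We borrow from \cite{nnlower} the use of random coordinate subspaces and the idea that inner products cannot be negative on average. Dividing a sparsity bound by $B$ does not give the square-root term.

\textbf{(3) Random matrix tools:}
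Lemma~\ref{lem:series} extends the independent-entry inequality of Bandeira and van Handel \cite{bvh} to independent vectors with arbitrary covariances, multiplied by a fixed matrix. Its proof uses raising and lowering operators. This is a classical device (see \cite{hp} for the free case), and to our knowledge the proof in \cite{heidary} is also of this type. Decoupling was used for sparse embeddings in \cite{cohen,cdd}.

\section{Folded Random Offset Block Embedding Array}

Write $\Pi_x\in\R^{m\times D}$ for the columns of token $x$, so that its embedding is $\theta_x=\Pi_x^\top\M$. The array is divided into \emph{lines} of $B$ consecutive cells. The number of \emph{fetches} of $x$ is the number of lines on which $\Pi_x$ is nonzero.

\subsection{One window}

Fix a folding factor $b$ with $bD\le m$. Each token has an independent uniform offset $h(x)$ in the circular array, and independent uniform signs $g(x,\cdot)$.

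\textbf{Forward pass:} Read $bD$ consecutive cells, apply the signs, and add the $b$ pieces of length $D$:
\[
\theta_x[a]=\frac1{\sqrt b}\sum_{f=0}^{b-1}g(x,fD+a)\,\M\big[(h(x)+fD+a)\bmod m\big],\qquad 0\le a<D .
\]

\textbf{Backward pass:} The gradient is copied $b$ times, scaled, signed and added to the same window.

\subsection{Several windows}\label{sec:windows}

Split $\M$ into $t$ circular arrays of length $m/t$. In each of them, a token reads a window of length $w\le m/t$ at an independent uniform offset. The $tw$ numbers are turned into an embedding in one of two ways, independently of the offsets and independently across tokens.

\textbf{Folded readout:} Here $w=bD$. Fold each window as above with its own signs, add the results and divide by $\sqrt t$.

\textbf{Dense readout:} Here $tw\ge D$. Apply $V_x^\top$, where $V_x$ is a uniformly random $tw\times D$ matrix with orthonormal columns. In this case we put $b=w$.

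In both cases $\Pi_x^\top\Pi_x=I_D$. Each column of $\Pi$ has $b$ nonzeros in each array, and $s=tb$ in total. Each cell of a window is used by $bD/w$ coordinates of the token.

\subsection{Folded ROBE vs ROBE and SparseStack}

The folded readout with $t=b=1$ is signed ROBE-$D$. Any other block size $Z$ is obtained by regarding each block as a token of dimension $Z$. The case $D=b=1$ is SparseStack.

Folding relies on ROBE's unaligned offsets. If offsets were multiples of $D$, the first coordinates of all tokens would share only $m/D$ cells. An OSE would then need $D$ times more memory.

\subsection{Memory fetches}

Table~\ref{tab} compares the schemes. Its last three rows are proved in this paper.

\begin{table}[h]
\centering
\caption{Memory and fetches per token for an $(\eps,d)$-OSE, up to constants, for large $d$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Scheme & Memory & Fetches\\ \hline
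HashedNet \cite{osnap} & $d^2/\eps^2$ & $D$\\ \hline
SparseStack \cite{heidary} & $d/\eps^2$ & $D\log d/\eps$\\ \hline
Sum of ROBE lookups ($b=1$) & $d/\eps^2$ & $(1+D/B)\log d/\eps$\\ \hline
One folded window ($t=1$) & $d/\eps^2$ & $1+D\log d/(B\eps^2)$, consecutive\\ \hline
Dense readout ($w=B$) & $d/\eps^2$ & optimal (Theorem~\ref{thm:main})\\ \hline
\end{tabular}
\end{table}

\section{Theoretical Considerations}

Throughout, $U\in\R^{nD\times d}$ is a fixed matrix with orthonormal columns, $0<\eps\le1/2$ and $0<\delta<1$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. The proofs of Theorems~\ref{thm:edge}--\ref{thm:main} are in the Appendix.

\subsection{One window matches a Gaussian matrix}

\begin{thm}\label{thm:edge}
Let $\Pi$ have a folded readout, with any $D$ and any $t\ge1$. Let $d\le m$ and $s=tb\ge\log(4m/\delta)$. With probability at least $1-\delta$, every singular value $\sigma$ of $\Pi U$ satisfies
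\[
|\sigma-1|\le\sqrt{\frac dm}+C\sqrt{\frac{\log(4m/\delta)}{s}} .
\]
\end{thm}

For a Gaussian matrix the classical bound is $\sqrt{d/m}+\sqrt{2\log(2/\delta)/m}$ \cite{ds}. For fixed $d/m$ and $\delta$, one window therefore gives the Gaussian bound in the limit as soon as $b/\log m\to\infty$.

\textbf{Intuition:}
The proof uses only two facts about the pattern. Every column is spread over $s$ cells, and no cell carries much more than its share of the subspace. A uniform offset provides the second fact, however close together the $s$ cells are.

\textbf{Consequence for training:}
Let the loss be $f(U^\top\theta)$, put $X=\Pi U$, and suppose the bound of Theorem~\ref{thm:edge} holds with right side $\tau<1$. Then $X^\top$ is onto, so the compressed model attains every loss value of the full table. Suppose also that $f$ is $\alpha$-strongly convex and $\beta$-smooth. The function $\M\mapsto f(X^\top\M)$ is $\beta(1+\tau)^2$-smooth, and its squared gradient norm is at least $2\alpha(1-\tau)^2(f-\min f)$. A gradient step of size $1/(\beta(1+\tau)^2)$ thus multiplies the excess loss by at most
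\[
1-\frac\alpha\beta\Big(\frac{1-\tau}{1+\tau}\Big)^2 .
\]
The same argument gives $1-\alpha/\beta$ for the full table. The slowdown does not depend on the number of tokens.

\subsection{Trading window length against the number of windows}

\begin{thm}\label{thm:upper}
Let $\Pi$ have either readout. Put $q=\lceil\log(4d/\delta)\rceil$ and $\kappa=q/\log(e+d/q)$. Suppose that $m\ge9(d+q)/\eps^2$ and
\begin{equation}\label{eq:cond}
tb\ge\frac q\eps,\qquad
tw\ge\frac{2D}\eps\Big(1+\frac q{\log(1/\eps)}\Big),\qquad
t^2w\ge\frac{Dq}{\eps^2},\qquad
t^2b\ge\frac{q\min(t,\kappa)}{\eps^2}.
\end{equation}
Then $\|U^\top\Pi^\top\Pi U-I\|\le C\eps$ with probability at least $1-\delta$.
\end{thm}

We have $1\le\kappa\le q$, and $\kappa=O(1)$ for constant $\delta$. For the folded readout, \eqref{eq:cond} follows from $tb\ge5q/\eps$ and its last inequality. In particular, it holds for $t=1$ and $b\ge5q/\eps^2$. It also holds for $b=1$ and $t\ge5q/\eps$, whatever the block size.

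\textbf{Intuition:}
With one window, two colliding coordinates have an inner product of about $1/\sqrt b$. With $t$ windows they usually collide in at most one, and the inner product is about $1/(t\sqrt b)$. Doubling the number of windows is thus worth as much as quadrupling their length.

\subsection{No linear scheme does better}

\begin{thm}\label{thm:lower}
For every $K\ge1$ there are $c,C_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
d\ge\max(D^2,\eps^{-C_0}),\qquad n\ge100d^2 .
\end{equation}
Let $\Pi$ be any $(\eps,d)$-OSE with $m\le Kd/\eps^2$ rows in which every token makes at most $F$ fetches. Then
\[
F\ge\frac c\eps\bigg[\sqrt{\frac{D\log d}B}+\frac{\log d}{B+\log(1/\eps)}+\frac{D\log d}{B\log(1/\eps)}\bigg].
\]
\end{thm}

No independence is assumed, and the entries of $\Pi$ are arbitrary. A window of length $w$ meets $O(1)$ lines of size $w$. So a one-window scheme needs $w=\Omega(D\log d/\eps^2)$, which folded ROBE attains.

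\textbf{Intuition:}
Pick $d/D$ tokens at random. One of them shares lines with about $\log d$ others. Each collision has size $\sqrt{D/B}/F$ and collisions add in squares, which gives the first term. The second term comes from a line in which several tokens point in nearly the same direction. The third comes from a line that is overloaded.

\begin{thm}\label{thm:main}
Fix a sufficiently large constant $K$. Assume \eqref{eq:regime} and $\max(B,D)\ge\log(1/\eps)$. Among all $(\eps,d)$-OSEs with at most $Kd/\eps^2$ rows, the least possible worst-case number of fetches per token is
\[
\Theta\bigg(1+\frac1\eps\bigg[\sqrt{\frac{D\log d}{B}}+\frac{\log d}{B}+\frac{D\log d}{B\log(1/\eps)}\bigg]\bigg).
\]
The upper bound holds without the condition on $\max(B,D)$.
\end{thm}

When $B\ge D\log d$, the square root dominates the bracket. The folded readout with $b=\lfloor B/D\rfloor$ is then already optimal, so signs and additions suffice.

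\section{Conclusion}

Windows at random offsets preserve entire subspaces with optimal memory. One folded window gives Gaussian accuracy, and several windows give the fewest fetches that any linear oblivious scheme can achieve, up to a constant factor. It remains to find how little randomness the offsets and signs need, and whether the savings in fetches appear in running time.

\begin{thebibliography}{99}\small
\bibitem{robe} A. Desai, L. Chou, A. Shrivastava. Random Offset Block Embedding Array (ROBE) for CriteoTB benchmark MLPerf DLRM model. arXiv:2108.02191.
\bibitem{sarlos} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. FOCS 2006.
\bibitem{nnlower} J. Nelson, H. L. Nguyen. Lower bounds for oblivious subspace embeddings. arXiv:1308.3280.
\bibitem{heidary} D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
\bibitem{localized} R. S. Srinivasa, M. A. Davenport, J. Romberg. Localized sketching for matrix multiplication and ridge regression. arXiv:2003.09097.
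\bibitem{flash} R. V. Dwaraknath, S. Kim, M. Pilanci. FlashSketch: sketch-kernel co-design for fast sparse sketching on GPUs. arXiv:2602.06071.
\bibitem{featurehash} K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. ICML 2009.
\bibitem{hashednet} W. Chen, J. Wilson, S. Tyree, K. Weinberger, Y. Chen. Compressing neural networks with the hashing trick. ICML 2015.
\bibitem{osnap} J. Nelson, H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013.
\bibitem{hashemb} D. Svenstrup, J. Hansen, O. Winther. Hash embeddings for efficient word representations. NeurIPS 2017.
\bibitem{tradeoffs} A. Desai, A. Shrivastava. The trade-offs of model size in large recommendation models. arXiv:2207.10731.
\bibitem{ribbon} M. Dietzfelbinger, S. Walzer. Efficient Gauss elimination for near-quadratic matrices with one short random block per row, with applications. ESA 2019.
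\bibitem{kn} D. M. Kane, J. Nelson. Sparser Johnson--Lindenstrauss transforms. J. ACM 61, 2014.
\bibitem{cohen} M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. SODA 2016.
\bibitem{cdd} S. Chenakkod, M. Derezi\'nski, X. Dong. Optimal subspace embeddings: resolving Nelson--Nguyen conjecture up to sub-polylogarithmic factors. arXiv:2508.14234.
\bibitem{cddr} S. Chenakkod, M. Derezi\'nski, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. arXiv:2311.10680.
\bibitem{hrt} H. Huang, M. Rudelson, K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384.
\bibitem{beretta} L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867.
\bibitem{liliu} Y. Li, M. Liu. Lower bounds for sparse oblivious subspace embeddings. PODS 2022.
\bibitem{bvh} A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44, 2016.
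\bibitem{hp} U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. Duke Math. J. 71, 1993.
\bibitem{ds} K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem{comparison} J. A. Tropp. A comparison principle for functions of a uniformly random subspace. Probab. Theory Related Fields 153, 2012.
\end{thebibliography}

\section{Appendix}

\subsection{Notation and standard facts}

Let $u_i^\top$ be the rows of $U$ and $\ell_i=\|u_i\|^2$. Then $\sum_iu_iu_i^\top=I$, $\ell_i\le1$ and $\sum_i\ell_i=d$. Let $N(i)$ be the set of $s$ cells used by column $i$. Offsets are uniform, so $\Pr(r\in N(i))=s/m$ for each cell $r$. Define the loads
\[
\rho_r=\frac1s\sum_{i:\,r\in N(i)}\ell_i,\qquad\rho=\max_r\rho_r .
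\]
Each $\rho_r$ has mean $d/m$. It is a sum over tokens of independent terms in $[0,D/(tw)]$.

We use three standard facts.
\begin{itemize}
\item[(F1)] Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $L$, with $\|\E S\|\le\mu\le\lambda$. Then $\Pr(\|S\|\ge\lambda)\le k(e\mu/\lambda)^{\lambda/L}$ \cite[Theorem 1.1]{tropp}.
\item[(F2)] If $S$ is a sum of independent variables in $[0,L]$, then $\Pr(\sqrt S>\sqrt{\E S}+\sqrt{Lq})\le e^{-q}$. This follows from Bernstein's inequality.
\item[(F3)] If $f_i\ge0$ and $q\ge1$, then $\|\sum_if_iu_iu_i^\top\|^q\le\sum_i\ell_if_i^q$. Indeed, for a unit vector $z$, apply Jensen's inequality with the weights $\ip{u_i}z^2\le\ell_i$.
\end{itemize}
For a random matrix or scalar we write $\|W\|_{L^p}=(\E\|W\|^p)^{1/p}$. Inner products of matrices are Frobenius inner products.

\subsection{Analysis 1: Matrix series on functions of low degree}

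Let $W=\sum_\alpha g_\alpha A_\alpha$ be a finite sum with independent signs $g_\alpha$ and fixed matrices $A_\alpha$. It acts by multiplication on vector-valued functions $\psi$ of the signs, with norm $\tn\psi^2=\E\|\psi\|^2$. Let $H_p$ be the space of multilinear polynomials of degree at most $p$.

Let $\partial_\alpha$ delete $g_\alpha$ from the monomials that contain it and send the other monomials to zero. Multiplication by $g_\alpha$ is $\partial_\alpha+\partial_\alpha^*$. On monomials one checks that
\[
\partial_\alpha\partial_\beta^*=\partial_\beta^*\partial_\alpha\ \ (\alpha\ne\beta),\qquad
\partial_\alpha\partial_\alpha^*=1-\partial_\alpha^*\partial_\alpha,\qquad
\sum_\alpha\tn{\partial_\alpha\psi}^2\le p\tn\psi^2\ \ (\psi\in H_p).
\]
Write $W=W^++W^-$, with $W^+=\sum A_\alpha\partial_\alpha^*$ and $W^-=\sum A_\alpha\partial_\alpha$. Expanding the square and using the first two relations gives
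\begin{equation}\label{eq:identity}
\tn{W^+\psi}^2=\sum_\alpha\tn{A_\alpha\psi}^2+\E\sum_{\alpha,\beta}\ip{A_\alpha\partial_\beta\psi}{A_\beta\partial_\alpha\psi}-2\sum_\alpha\tn{A_\alpha\partial_\alpha\psi}^2 .
\end{equation}
Define
\[
\chi(W)=\sup\Big\{\Big|\sum_{\alpha,\beta}\ip{A_\alpha z_\beta}{A_\beta z_\alpha}\Big|:\ \sum_\alpha\|z_\alpha\|^2=1\Big\}.
\]
For $\psi\in H_p$ with $\tn\psi=1$, the middle term of \eqref{eq:identity} is at most $p\chi(W)$ in absolute value. Therefore
\begin{equation}\label{eq:ladder}
\tn{W^+\psi}^2\le\|\E W^\top W\|+p\chi(W),\qquad
\tn{W^-\psi}^2\le\|\E WW^\top\|+p\chi(W^\top).
\end{equation}
The second bound follows from the first by duality, because $W^-$ does not raise the degree and its adjoint is $(W^\top)^+$.

\begin{lem}\label{lem:series}
Let $\xi_j=\sum_ag_{ja}y_{ja}\in\R^{d_1}$, where the $g_{ja}$ are independent signs and the $y_{ja}$ are fixed. Let $\Sigma_j$ be the covariance of $\xi_j$. For fixed $f_j\in\R^{d_2}$, put $W=\sum_j\xi_jf_j^\top$ and
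\[
\sigma_1^2=\Big\|\sum_j\|f_j\|^2\Sigma_j\Big\|,\qquad
\sigma_2^2=\Big\|\sum_j(\tr\Sigma_j)f_jf_j^\top\Big\|,\qquad
v^2=\Big\|\sum_j\|\Sigma_j\|f_jf_j^\top\Big\|.
\]
Then $\chi(W)\le v^2$ and $\chi(W^\top)\le v^2$. For every integer $p\ge1$,
\begin{equation}\label{eq:series}
\|W\|_{L^{2p}}\le\min(d_1,d_2)^{1/(2p)}\big(\sigma_1+\sigma_2+2\sqrt p\,v\big).
\end{equation}
Inequality \eqref{eq:series} also holds for independent standard Gaussians $g_{ja}$.
\end{lem}

\begin{proof}
Discard the terms with $\Sigma_j=0$. Moving a scalar from $\xi_j$ to $f_j$ changes none of the quantities, so assume $\|\Sigma_j\|=1$. Then $v^2=\|\sum f_jf_j^\top\|$. The coefficients of $W$ are $A_{ja}=y_{ja}f_j^\top$. Given vectors $z_{ja}$ with $\sum\|z_{ja}\|^2=1$, put $Z_j=\sum_ay_{ja}z_{ja}^\top$. Since $\|\Sigma_j\|=1$, we have $\sum_j\|Z_j\|_F^2\le1$.

The sum defining $\chi(W)$ equals $\sum_{j,k}\ip{Z_jf_k}{Z_kf_j}$. By Cauchy--Schwarz its absolute value is at most $\sum_{j,k}\|Z_jf_k\|^2\le v^2$.

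The sum defining $\chi(W^\top)$ equals
\[
\sum_{j,k}\ip{f_j}{f_k}\tr(Z_jZ_k)=\sum_{l=1}^{d_2}\tr\Big[\Big(\sum_jf_j[l]Z_j\Big)^2\Big].
\]
Its absolute value is at most $\sum_l\|\sum_jf_j[l]Z_j\|_F^2\le v^2$.

Next, $\|\E WW^\top\|=\sigma_1^2$ and $\|\E W^\top W\|=\sigma_2^2$. By \eqref{eq:ladder}, both $W$ and $W^\top$ have norm at most $R=\sigma_1+\sigma_2+2\sqrt p\,v$ on $H_p$. Each raises the degree by at most one. With $p$ alternating factors,
\[
\E\tr(W^\top W)^p=\sum_{l=1}^{d_2}\tn{\cdots WW^\top We_l}^2\le d_2R^{2p}.
\]
The same argument for $W^\top$ gives $d_1$ in place of $d_2$. For Gaussians, replace each variable by a normalized sum of many signs. The covariances are unchanged and the trace moments converge.
\end{proof}

\subsection{Analysis 2: Proof of Theorem \ref{thm:edge}}

Put $q=\log(4m/\delta)$, $\gamma=\sqrt{q/s}\le1$ and $a=\sqrt{d/m}+\gamma\le2$. For the folded readout $D/(tw)=1/s$. By (F2) and a union bound, $\rho\le a^2$ except with probability $\delta/4$. Fix offsets with this property.

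The matrix $X=\Pi U$ is a sign series with coefficients $e_ru_i^\top/\sqrt s$ for $r\in N(i)$. Each coefficient has squared norm at most $1/s$. Also $\E X^\top X=I$ and $\E XX^\top=\operatorname{diag}(\rho_r)$. The rows of $X$ are independent and have covariances of norm at most $1/s$. Lemma~\ref{lem:series}, applied to $X^\top$ with $f_r=e_r$, gives $\chi(X),\chi(X^\top)\le1/s$.

Let $p=2\lceil aq/\gamma\rceil$, so that $p/s\le4a\gamma$. For $\psi\in H_p$ with $\tn\psi=1$, \eqref{eq:identity} and \eqref{eq:ladder} give
\[
\big|\tn{X^+\psi}-1\big|\le\big|\tn{X^+\psi}^2-1\big|\le\frac{3p}s\le24\gamma,\qquad
\tn{X^-\psi}\le\sqrt{a^2+4a\gamma}\le a+2\gamma .
\]
Hence $|\tn{X\psi}-1|\le\tau$, where $\tau=a+26\gamma\le27a$. Let $\Gamma=X^\top X$. The compression of $\Gamma$ to $H_p$ has its spectrum in
\[
\mathcal I=\big[(1-\tau)_+^2,\ (1+\tau)^2\big],
\]
an interval of length at most $Ca$.

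Let $T$ be the Chebyshev polynomial of degree $p/2$, composed with the affine map from $\mathcal I$ onto $[-1,1]$. We have $\Gamma^je_l\in H_{2j}$, so $T(\Gamma)e_l$ does not change when $\Gamma$ is replaced by its compression. Since $|T|\le1$ on $\mathcal I$, it follows that $\E\tr T(\Gamma)^2\le d$.

Put $\eta=2\gamma^2/a^2$ and $\Delta=\eta|\mathcal I|/2\le C\gamma^2/a$. At distance at least $\Delta$ from $\mathcal I$,
\[
|T|\ge\tfrac12(1+\sqrt{2\eta})^{p/2}=\tfrac12(1+2\gamma/a)^{p/2}\ge\tfrac12e^q,
\]
because $1+2y\ge e^y$ on $[0,1]$. By Markov's inequality, all eigenvalues of $\Gamma$ lie within $\Delta$ of $\mathcal I$, except with probability $4de^{-2q}\le\delta/4$.

It remains to take square roots. Note that $\Delta\le C\gamma$. The largest singular value is at most $1+\tau+\Delta$. If $\tau\le1/2$, the smallest is at least $1-\tau-2\Delta$. If $\tau>1/2$, then $a>1/54$ and $\Delta\le C\gamma^2$, and the smallest is at least $1-\tau-\sqrt\Delta$. In all cases $|\sigma-1|\le\sqrt{d/m}+C\gamma$. \qed

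\subsection{Analysis 3: Proof of Theorem \ref{thm:upper}}

Write $i\not\sim j$ if columns $i$ and $j$ belong to different tokens. Define
\[
\alpha_j=\frac1{s^2}\sum_{i\not\sim j}|N(i)\cap N(j)|\,\ell_i,\qquad
\beta_j=\frac1{s^2}\Big\|\sum_{i\not\sim j}|N(i)\cap N(j)|\,u_iu_i^\top\Big\|,\qquad
\Phi^{2q}=\sum_j\ell_j(\alpha_j+q\beta_j)^q .
\]
These quantities depend only on the offsets. We use $d^{1/q}\le e$ without comment.

\begin{lem}\label{lem:pattern}
For any fixed offsets, $\|U^\top\Pi^\top\Pi U-I\|_{L^{2q}}\le C(\Phi+\rho+q/s)$.
\end{lem}

\begin{proof}
\emph{Decoupling.} Let $U_x$ consist of the rows of $U$ that belong to token $x$. Since $\Pi_x^\top\Pi_x=I$, the error matrix is $\sum_{x\ne y}(\Pi_xU_x)^\top\Pi_yU_y$. This is four times the average, over all sets $\mathcal A$ of tokens, of
\[
W=Y^\top\sum_{y\notin\mathcal A}\Pi_yU_y,\qquad\text{where }Y=\sum_{x\in\mathcal A}\Pi_xU_x .
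\]
It suffices to bound $\|W\|_{L^{2q}}$ for a fixed $\mathcal A$. We write $i\in\mathcal A$ if the token of column $i$ is in $\mathcal A$.

\emph{Reduction to independent entries.} For the dense readout we use a standard comparison \cite{comparison}. Let $G$ be an $s\times D$ matrix with independent $N(0,1/s)$ entries. Its polar factor $V$ is uniform and independent of $(G^\top G)^{1/2}$. By rotation invariance, $\E[G\mid V]=c_1V$, where $c_1$ is the mean of a uniformly chosen singular value of $G$. That singular value has second moment $1$ and fourth moment $(s+D+1)/s\le3$. H\"older's inequality gives $c_1\ge1/\sqrt3$. By Jensen's inequality, replacing all $V_x$ by independent copies of $G$ costs a factor of at most $3$.

For either readout we may now assume that the entries $\Pi_{ri}$, $r\in N(i)$, are independent signs or Gaussians divided by $\sqrt s$. The rows $y_r$ of $Y$ are independent, with covariances
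\[
R_r=\frac1s\sum_{i\in\mathcal A:\,r\in N(i)}u_iu_i^\top,\qquad\|R_r\|\le\frac1s,\qquad\tr R_r\le\rho .
\]
Given $Y$, we have $W=\sum_{j\notin\mathcal A}\xi_ju_j^\top$. The vectors $\xi_j=Y^\top\Pi e_j$ are independent series with covariances $\Sigma_j=s^{-1}\sum_{r\in N(j)}y_ry_r^\top$. Apply Lemma~\ref{lem:series} conditionally on $Y$. Its three parameters are functions of $Y$, and we bound them in $L^{2q}$ by the same lemma.

\emph{The parameter $\sigma_1$.} Put $\rho_r'=s^{-1}\sum_{j\notin\mathcal A:\,r\in N(j)}\ell_j\le\rho$. Then $\sigma_1=\|\sum_ry_r(\sqrt{\rho_r'}\,e_r)^\top\|$. Also $\sum_r\rho_r'R_r\preceq\sum_i\alpha_iu_iu_i^\top$, which has norm at most $\Phi^2$ by (F3). Lemma~\ref{lem:series} gives
\[
\|\sigma_1\|_{L^{2q}}\le C\big(\Phi+\rho+\sqrt{q\rho/s}\big)\le C(\Phi+\rho+q/s).
\]

\emph{The parameters $\sigma_2$ and $v$.} Fix $j\notin\mathcal A$. The matrix $\sum_{r\in N(j)}R_r$ has trace at most $s\alpha_j$ and norm at most $s\beta_j$. The number $s\tr\Sigma_j$ is the squared length of the single vector $(y_r)_{r\in N(j)}$, whose covariance has norm at most $1/s$. The number $s\|\Sigma_j\|$ is the squared norm of $\sum_{r\in N(j)}y_re_r^\top$. Applying Lemma~\ref{lem:series} to this vector and to this matrix gives
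\[
\|\tr\Sigma_j\|_{L^q}\le C\Big(\alpha_j+\frac q{s^2}\Big),\qquad
\|\Sigma_j\|_{L^q}\le C\Big(\beta_j+\frac\rho s+\frac q{s^2}\Big).
\]
Thus $\zeta_j=\tr\Sigma_j+q\|\Sigma_j\|$ satisfies $\|\zeta_j\|_{L^q}\le C(\alpha_j+q\beta_j+(\rho+q/s)^2)$. Both $\sigma_2^2$ and $qv^2$ are at most $\|\sum_{j\notin\mathcal A}\zeta_ju_ju_j^\top\|$. By (F3), the $q$-th moment of this norm is at most
\[
\sum_{j\notin\mathcal A}\ell_j\E\zeta_j^q\le C^q\big(\Phi^{2q}+d(\rho+q/s)^{2q}\big).
\]
So $\|\sigma_2+2\sqrt q\,v\|_{L^{2q}}\le C(\Phi+\rho+q/s)$, and the lemma follows.
\end{proof}

We now use the randomness of the offsets and the four conditions in \eqref{eq:cond}. The first says that $q/s\le\eps$.

\textbf{Loads.} We have $ed/(m\eps)\le\eps$ and $m(ed/(m\eps))^2\le d$. By (F1) and the second condition,
\[
\Pr(\rho\ge\eps)\le m\Big(\frac{ed}{m\eps}\Big)^{2+2q/\log(1/\eps)}\le de^{-2q}\le\delta/4 .
\]

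\textbf{Collisions.} Fix $j$ and condition on the offsets of its token. For $i\not\sim j$ we have $\E|N(i)\cap N(j)|=s^2/m$. The sums defining $\alpha_j$ and $\beta_j$ split into independent terms, one for each other token and each of the $t$ arrays. Let $z\ge1$.

The set $N(j)$ has $b$ cells in each array, and another token uses each cell at most $bD/w$ times. So the terms of $\alpha_j$ are at most $D/(t^2w)\le\eps^2/q$. Their total mean is at most $d/m\le\eps^2/9$. By (F1),
\[
\Pr(\alpha_j\ge z\eps^2)\le(e/9)^{zq}\le e^{-zq}.
\]
The matrix terms in $\beta_j$ have norm at most $b/s^2=1/(t^2b)$, and their total mean is at most $I/m$. If $\kappa\le t$, then (F1) and the fourth condition give
\[
\Pr(q\beta_j>z\eps^2)\le d\Big(\frac{eq}{9(d+q)}\Big)^{z\kappa}\le d\,(e+d/q)^{-z\kappa}=de^{-zq}.
\]
If $\kappa>t$, the fourth condition says that $s\ge q/\eps^2$. Since $\beta_j\le1/s$ always, this probability is then zero.

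Hence $\Pr(\alpha_j+q\beta_j>2z\eps^2)\le e^{-(z-1)q}$ for all $z\ge1$. Integrating gives $\E(\alpha_j+q\beta_j)^q\le(C\eps^2)^q$, so $\E\Phi^{2q}\le d(C\eps^2)^q$. By Markov's inequality, $\Phi\le C\eps$ except with probability $e^{-q}\le\delta/4$. When $\rho\le\eps$ and $\Phi\le C\eps$, Lemma~\ref{lem:pattern} and Markov's inequality bound the distortion by $C\eps$, except with probability $\delta/4$. \qed

\subsection{Analysis 4: Proof of Theorem \ref{thm:lower}}

In this subsection constants may depend on $K$. By adding zero rows, assume $m=\lfloor Kd/\eps^2\rfloor\ge d/(2\eps^2)$. If $B>m$, the claim follows from $F\ge1$. So assume $B\le m$. The number $N$ of lines then satisfies $m\le NB\le2m$.

Put $k=\lfloor d/D\rfloor$. Then $kD\ge d/2$, and $\log k$ is comparable to $\log d$. By choosing $C_0$ large, we may assume that $k$ exceeds any given constant and any given power of $1/\eps$.

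\subsubsection{Reduction to a fixed matrix}

Say that a multiset of tokens \emph{fails} if the Gram matrix of all its columns differs from the identity by more than $\eps$ in norm. A multiset that contains a failing one also fails.

Let $\nu$ be the uniform probability measure on $\Omega=[n]\times(\R/\mathbb Z)$. We identify a point of $\Omega$ with its token; the second coordinate only serves to thin sets. Let $\mathcal P$ be a Poisson process of intensity $(k/4)\nu$, and let $x_1,\dots,x_{\lfloor k/4\rfloor}$ be further independent points with law $\nu$. Except with probability $1/100$, these points together are at most $k$ in number and have distinct tokens. Their coordinates then span a subspace of dimension at most $d$. By averaging, we can fix a realization of $\Pi$ such that
\begin{equation}\label{eq:yao}
\Pr\big(\mathcal P\cup\{x_1,\dots,x_{\lfloor k/4\rfloor}\}\text{ fails}\big)\le1/8 .
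\end{equation}
Let $G_0$ be the set of points that do not fail on their own. By \eqref{eq:yao}, $\nu(G_0)\ge1-1/k$. Put $P_x=\Pi_x\Pi_x^\top$. For $x\in G_0$ we have $\|P_x\|\le2$ and $D/2\le\tr P_x\le2D$. Such a $\Pi_x$ has rank $D$, so $FB\ge D$.

The next lemma turns \eqref{eq:yao} into a polynomially small bound for local failures.

\begin{lem}\label{lem:local}
Let $(x,S)$ be a random pair, independent of $\mathcal P$, where $x$ has law $\nu$ and $S\subseteq\Omega$. Suppose $\Pr(y\in S)\le k^{-0.9}$ for every $y\in\Omega$. Then $\{x\}\cup(\mathcal P\cap S)$ fails with probability at most $k^{-0.3}$.
\end{lem}

\begin{proof}
Let $\pi$ be this probability. Take $L=\lceil k^{0.3}\rceil$ independent copies $(x_a,S_a)$, and let $O$ be the set of points that lie in at least two of the $S_a$. Form $\mathcal P_a$ from $\mathcal P\cap(S_a\setminus O)$ by adding a fresh Poisson process of intensity $(k/4)\nu$ on $S_a\cap O$. Given the pairs, the $\mathcal P_a$ are independent Poisson processes on the sets $S_a$. So the multisets $\{x_a\}\cup\mathcal P_a$ fail independently, each with probability $\pi$.

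The expected number of fresh points is at most $(k/4)L^2k^{-1.8}\le k^{-0.2}$. If there are none, a failure of any of these multisets causes the event in \eqref{eq:yao}. Hence $1-(1-\pi)^L\le1/8+k^{-0.2}\le1/2$, which gives $\pi\le1/L$.
\end{proof}

\subsubsection{The square-root term}

Define
\[
z(x,y)=\frac{\|\Pi_x^\top\Pi_y\|_F^2}{D\eps^2}=\frac{\ip{P_x}{P_y}}{D\eps^2}.
\]
Suppose $\{x\}\cup\mathcal Y$ does not fail. The $D$ rows of the error matrix that belong to $x$ each have length at most $\eps$, so
\begin{equation}\label{eq:star}
\sum_{y\in\mathcal Y}z(x,y)\le1 .
\end{equation}
We bound the second moment of $z$ from above using \eqref{eq:star}, and from below using locality.

\textbf{Upper bound.} Let $G_1$ be the set of $x\in G_0$ with $(k/4)\int\min(z(x,y),1)\,d\nu(y)\le10$. For $x\in G_0\setminus G_1$, the sum of $\min(z(x,y),1)$ over $y\in\mathcal P$ has mean above $10$ and variance at most its mean. By Chebyshev's inequality it exceeds $1$ with probability at least $7/8$. So \eqref{eq:yao} gives $\nu(G_0\setminus G_1)\le1/7$, and $\nu(G_1)\ge3/4$.

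For $x\in G_1$ put $S(x)=\{y\in G_1:z(x,y)\ge1/\log k\}$, and for other $x$ put $S(x)=\emptyset$. Since $z$ is symmetric, every $y$ lies in $S(x)$ with probability at most $40(\log k)/k\le k^{-0.9}$. By Lemma~\ref{lem:local} and Markov's inequality, there is a set $G_2\subseteq G_1$ with $\nu(G_2)\ge1/2$ such that, for each $x\in G_2$, the multiset $\{x\}\cup(\mathcal P\cap S(x))$ fails with probability at most $4k^{-0.3}$.

Fix $x\in G_2$. For an integer $J\ge1$, let
\[
\lambda_J=\tfrac k4\,\nu\{y\in G_1:z(x,y)>1/J\}.
\]
The definition of $G_1$ gives $\lambda_J\le10J$. If $J\le\log k$, this set lies in $S(x)$, and any $J$ points in it violate \eqref{eq:star}. A Poisson variable of mean $\lambda$ is at least $J$ with probability at least $(\min(\lambda,J)/(eJ))^J$. Therefore
\[
\lambda_J\le10\min(\lambda_J,J)\le CJk^{-0.3/J}.
\]
The final bound also holds for $J>\log k$, since then $k^{-0.3/J}\ge e^{-0.3}$. On $G_0\times G_0$ we have $z\le4/\eps^2$. Splitting the range of $z$ dyadically gives
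\begin{equation}\label{eq:second}
\frac k4\int_{G_1}z(x,y)^2\,d\nu(y)\le\frac{16\lambda_1}{\eps^4}+\sum_{J=2,4,8,\dots}\frac{4\lambda_J}{J^2}
\le\frac{Ck^{-0.3}}{\eps^4}+C\sum_{J=2,4,8,\dots}\frac{k^{-0.3/J}}J\le\frac C{\log k}.
\end{equation}

\textbf{Lower bound.} Let $x,y$ be independent, with law $\nu$ conditioned on $G_2$. Let $Q_l$ be the coordinate projection onto line $l$, and put $\mu_{xl}=\ip{Q_l}{P_x}$. At most $F$ of these numbers are nonzero, and their sum is at least $D/2$. So $\sum_l\mu_{xl}^2\ge D^2/(4F)$. The matrices $Q_l\otimes Q_l$ are mutually orthogonal and have Frobenius norm at most $B$. By Bessel's inequality and Cauchy--Schwarz,
\[
\E\ip{P_x}{P_y}^2=\|\E\,P_x\otimes P_x\|_F^2\ge\sum_l\frac{(\E\mu_{xl}^2)^2}{B^2}\ge\frac1{NB^2}\Big(\frac{D^2}{4F}\Big)^2\ge\frac{D^4}{32F^2mB}.
\]
By \eqref{eq:second}, the left side is at most $CD^2\eps^4/(k\log k)$. Hence
\begin{equation}\label{eq:root}
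F^2\ge c\,\frac{kD^2\log k}{mB\eps^4}\ge c\,\frac{D\log k}{B\eps^2}.
\end{equation}

\subsubsection{The two linear terms}

Both terms come from one lemma. A \emph{test} is a pair $(Q_l,S_l)$, where $Q_l$ is an orthogonal projection on $\R^m$ and $S_l$ is a set of tokens in $G_0$.

\begin{lem}\label{lem:tests}
Consider $N'$ tests whose projections have rank at most $B'$, where $FB'\ge D$. Suppose each $x\in G_0$ lies in at most $F$ of the sets $S_l$, and $\sum_{l:\,x\in S_l}\ip{Q_l}{P_x}\ge D/8$. Put $\Lambda=N'B'/(kD)$ and $s'=27FB'/D$. If $2\le\Lambda\le k^{1/400}$, then
\[
\eps s'\log\Lambda\ge\tfrac1{400}\log k .
\]
\end{lem}

\begin{proof}
Suppose the conclusion is false. Then $1\le s'\le k^{0.01}$.

\emph{Choosing a set.} Let $\mu_l=\int_{S_l}\ip{Q_l}{P_x}\,d\nu(x)$. Then $\sum_l\mu_l\ge D/9$ and $\sum_l\nu(S_l)\le F$. Put $\mu_*=D/(27N')$ and $\mu_0=D/(27F)=B'/s'$. Call $l$ \emph{admissible} if $\mu_l\ge\mu_*$ and $\mu_l\ge\mu_0\nu(S_l)$. The other tests have total $\mu_l$ at most $2D/27$, so the admissible ones have total at least $D/27$.

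Choose an admissible $l$ with probability proportional to $\mu_l$. Let $S$ consist of the points of $S_l$ whose second coordinate lies in a uniformly placed arc of length $\mu_*/\mu_l$. For every $y$,
\[
\Pr(y\in S)\le\frac{27F\mu_*}D=\frac F{N'}=\frac{s'}{27\Lambda k}\le k^{-0.9}.
\]
Moreover $\nu(S)\le\mu_*/\mu_0=F/N'$ and $\int_S\ip{Q_l}{P_x}\,d\nu=\mu_*$.

\emph{Forcing a failure.} Fix $l$ and $S$. Add to $\mathcal P\cap S$ an independent Poisson number of dummy points with $P_x=0$, so that the total number of points has mean $\lambda=kF/(4N')=s'/(108\Lambda)$. Condition on there being exactly $J=\lceil4\eps s'\rceil+1$ points. They are independent and identically distributed. Write $P_1,\dots,P_J$ for their matrices. The mean $\bar P=\E P_1$ satisfies $\ip{Q_l}{\bar P}=\mu_0$. Consider
\[
\Psi=\sum_{i\ne j}\tr(Q_lP_iP_j)-2\eps\sum_i\ip{Q_l}{P_i}.
\]
If the real points do not fail, the part of their Gram matrix outside the diagonal blocks has norm at most $2\eps$. Evaluate its quadratic form at the vector $(\Pi_x^\top e)_x$, and sum over an orthonormal basis $e$ of the range of $Q_l$. This gives $\Psi\le0$.

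On the other hand, $\tr(Q_l\bar P^2)\ge\|Q_l\bar PQ_l\|_F^2\ge\mu_0^2/B'$. By the choice of $J$,
\[
\E\Psi\ge J(J-1)\frac{\mu_0^2}{B'}-2\eps J\mu_0\ge J(J-1)\frac{\mu_0^2}{2B'} .
\]
We always have $\Psi\le4J(J-1)B'$. So $\Psi>0$ with conditional probability at least $1/(8s'^2)$.

Finally, $\lambda\le J\le4\eps s'+2\le4s'$, so $eJ/\lambda\le432e\Lambda\le\Lambda^{12}$. The probability of exactly $J$ points is therefore at least
\[
\Big(\frac\lambda{eJ}\Big)^J\ge\Lambda^{-12(4\eps s'+2)}\ge k^{-72/400}.
\]
Thus $\mathcal P\cap S$ fails with probability at least $k^{-0.2}/8$. This contradicts Lemma~\ref{lem:local}.
\end{proof}

\textbf{Overloaded lines.} Take one test for each line. Its projection is $Q_l$, and its set consists of the tokens in $G_0$ that fetch the line. Then $N'=N$, $B'=B$ and $2\le\Lambda\le4K/\eps^2\le k^{1/400}$. Lemma~\ref{lem:tests} gives
\[
F\ge c\,\frac{D\log k}{\eps B\log(1/\eps)} .
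\]

\textbf{Aligned directions.} Keeping only the first column of each token leaves an OSE with the same $\eps,d,m$ and at most $F$ fetches. So for the remaining term we may run the whole argument with $D=1$ and $k=d$.

In each line choose a $1/2$-net of the unit sphere with at most $5^B$ points. Take one test for each line and each net point $e$, with projection $ee^\top$. For each $x\in G_0$ and each line that it fetches, put $x$ in the test of a net point nearest to the direction of $\Pi_x$ on that line. The cosine between the two is at least $7/8$, so the mass condition of Lemma~\ref{lem:tests} holds. After adding empty tests, we have $N'=5^BN$, $B'=1$ and $2\le\Lambda\le2K5^B/\eps^2$.

If $B\le(\log k)/1000$, then $\Lambda\le k^{1/400}$, and the lemma gives
\[
F\ge c\,\frac{\log k}{\eps\,(B+\log(1/\eps))} .
\]
For larger $B$ this bound follows from \eqref{eq:root}. Averaging the three lower bounds proves Theorem~\ref{thm:lower}. \qed

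\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Lower bound.} We have $F\ge1$. If $B\ge\log(1/\eps)$, then $(\log d)/B$ is at most twice the second term in Theorem~\ref{thm:lower}. If $D\ge\log(1/\eps)$, it is at most the third term. So Theorem~\ref{thm:lower} gives the claim.

\textbf{Upper bound.} Apply Theorem~\ref{thm:upper} with the dense readout, $w=b=B$, $\delta=1/10$ and accuracy $\eps'=\eps/C$. Here $q=\Theta(\log d)$, $\kappa=O(1)$ and $\log(1/\eps')=O(q)$. So \eqref{eq:cond} holds for an integer $t$ of the order stated in the theorem. Its second condition ensures that $tB\ge D$.

Put $m_0=9(d+q)/\eps'^2=O(d/\eps^2)$. If $tB\le m_0$, let $m$ be the least multiple of $tB$ that is at least $m_0$. Then $m\le2m_0$, each array consists of whole lines, and each window meets at most two lines. A token makes at most $2t$ fetches. If $tB>m_0$, use a dense Gaussian matrix with $O(d/\eps^2)$ rows \cite{ds}. The whole array then occupies $O(t)$ lines. \qed

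\end{document}
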